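# Two Moments per Period from One Zero: A Short Proof of the Limits of Allocation Timing

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who postpones preventive help sees more warning signals while losing people who could have been helped. AlHamidi, Khanbayov, Serpedin, and Kurban showed that $\tau$ periods of observation reveal exactly the risk moments through degree $2\tau-1$, and deduced a floor on timing regret that holds at every sample size. This note proves both statements in full by a shorter route. The probabilities of records with at most one warning vanish at risk $p=1$ to the distinct orders $0,1,\ldots,2\tau-1$, so they form a basis. This fact handles cohort counts and exit records together, replacing a Bernstein-basis reduction, an induction, and a hypergeometric reconstruction. The regret floor needs only a count of coin tosses. A separate construction, checkable by hand, shows that the floor can approach $1/2$ at every observation length.

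## 1 Introduction

Consider a school with tutoring places for only a few students at risk of dropping out. Another term of grades would improve its choice of students, but some will have left by then. Shirali, Procaccia, and Abebe [2] model this tradeoff for a known distribution of risk.

AlHamidi et al. [1] study what happens when that distribution must be learned. Their main result has two parts: a characterization of the observable moments (their *information accrual* lemma) and a lower bound for every timing rule (their *irreducible regret* theorem). To characterize the moments, they rewrite each period's cohort probabilities in a Bernstein basis and induct on the number of periods. They then transfer the conclusion to exit records, using exchangeability of warning times to reconstruct earlier cohorts.

None of these three steps is needed.

> **Key idea.** An individual with $k$ warnings at date $s$ has had exactly $2s-1-k$ draws in which nothing happened, and a failure at that date leaves this number unchanged. For $k\in\{0,1\}$ and $s\le\tau$, the number takes each value from $0$ to $2\tau-1$ once.

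The contributions are:

1. **One argument for all record formats.** Comparing orders of vanishing proves the moment characterization for cohort counts, exit records, and full histories at once.
2. **A regret floor without the spanning lemma.** The floor follows directly from the number of observed draws, even for rules that see every outcome in order. The closing two-point average is standard and is the same as in [1].
3. **Positive floors without computation.** The positive floors in [1] come from numerical optimization at $\tau\in\{2,3,4\}$. An explicit pair gives one for every $\tau$ when the horizon is long. The main proof does not use this addition.

## 2 Related work

**Moments from coin tosses.** The statements reproved here belong to [1], which contains the only earlier proof known to me. The link between binomial mixtures and finitely many moments is classical [3]. The span of the outcome probabilities of a stopped Bernoulli sequence is studied in sequential unbiased estimation [4, 5]. Expansion at $p=1$ also appears in that subject: Lengyel [6] characterizes the estimable functions of a geometric parameter by their behavior there. Independence of polynomials with distinct orders of vanishing is textbook linear algebra. The observation added here is that the records with at most one warning supply every required order.

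**Lower bounds from matching moments.** The regret argument is Le Cam's two-point method [7] in the case of identical data laws. Tian, Kong, and Valiant [8, Proposition 1] use equal moments in this way to bound estimation error for binomial mixtures at every sample size. Splitting a signed measure into positive and negative parts to match moments, as in Appendix B, is also a standard device [9]. These references give credit for ideas. No proof below relies on a cited result.

## 3 Problem Setup

The model is the canonical case of [1]. Each of $N$ individuals has a fixed, unobserved risk $p$, drawn independently from a distribution $Q$ on $[0,1]$. Write $q=1-p$. A period consists of two Bernoulli$(p)$ draws for each active individual. The first decides whether a warning appears, and the second decides whether the individual fails and leaves for good. Given the risks, all draws are independent.

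A **prefix of length $\tau\ge1$** covers the warning draws of periods $1,\ldots,\tau$ and the failure draws of periods $1,\ldots,\tau-1$. The **kernel** of an event is its probability given $p$, so its population probability is the $Q$-expectation of its kernel. There are three ways to record a prefix.

- A **history** lists in order all of an individual's outcomes in the prefix, stopping at failure.
- **Cohort** $(s,k)$ consists of those active at date $s$ with $k$ warnings so far. Its kernel is
$$
\ell_{s,k}(p)=\binom sk p^kq^{2s-1-k},\qquad 0\le k\le s.
$$
The prefix shows the cohorts with $1\le s\le\tau$.
- An **exit record** $(s,k)$ gives the last observed period and the final warning count. Its kernel is $p\,\ell_{s,k}$ for $s<\tau$ and $\ell_{\tau,k}$ for $s=\tau$.

The planner treats at one date $t\in\{1,\ldots,T-1\}$, with a budget covering a fraction $\beta$ of the initial population. Cohorts with more warnings are served first, uniformly within each cohort, until the budget or the active population runs out. Treating risk $p$ yields benefit $u^t(p)=1-q^{T-t}$. With $a_k^t$ denoting the mass treated in cohort $(t,k)$, mean-field welfare is
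$$
W^t(Q)=\sum_{k:\ \mathbb E_Q[\ell_{t,k}]>0}a_k^t\,
\frac{\mathbb E_Q[u^t\ell_{t,k}]}{\mathbb E_Q[\ell_{t,k}]}.
$$

A **rule** selects a date $\hat d$ from the $N$ histories and an independent random seed. This includes all rules based on cohort counts or exit records.

## 4 Observable Moments and the Limits of Timing

Let $\Pi_d$ be the space of real polynomials in $p$ of degree at most $d$. Call a quantity *identified* when it takes the same value on any two risk distributions with the same prefix probabilities. The first three results below are those of [1], with histories added to the first. Appendix A proves them.

### 4.1 What a prefix reveals

**Lemma 1 (Information accrual).** *The history kernels, the cohort kernels, and the exit-record kernels of a length-$\tau$ prefix each span $\Pi_{2\tau-1}$. Thus, in any of the three formats, two risk distributions have the same observation probabilities if and only if their moments agree through degree $2\tau-1$.*

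The case $\tau=2$ shows the reason. In both rows of the table, the exponent of $q$ rises by one from column to column.

| $(s,k)$ | $(1,1)$ | $(1,0)$ | $(2,1)$ | $(2,0)$ |
|---|---|---|---|---|
| Cohort kernel | $p$ | $q$ | $2pq^2$ | $q^3$ |
| Exit-record kernel | $p^2$ | $pq$ | $2pq^2$ | $q^3$ |

### 4.2 What those moments settle

**Proposition 2 (Identification asymmetry).** *If $\mathbb E_Q[q^{\tau-1}]>0$, the next-period attrition rate of survivors, $\mathbb E_Q[pq^{\tau-1}]/\mathbb E_Q[q^{\tau-1}]$, is identified. Welfare at date $s$ depends on kernels of degree at most $T+s-1$, and is identified if $s\le2\tau-T$.*

### 4.3 What timing rules must lose

Fix a reference population, and let $\mathcal M_\tau$ be the set of distributions on $[0,1]$ sharing its moments through degree $2\tau-1$. Let $S\subseteq\{1,\ldots,T-1\}$ be a nonempty set of candidate dates.

**Theorem 3 (Irreducible regret).** *Suppose $Q_0,Q_1\in\mathcal M_\tau$ both have positive optimal welfare on $S$. Put*
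$$
R_i(s)=1-\frac{W^s(Q_i)}{\max_{r\in S}W^r(Q_i)},
\qquad
\zeta=\min_{s\in S}\{R_0(s)+R_1(s)\}.
$$
*For every $N$ and every rule with values in $S$ based on a length-$\tau$ prefix, possibly randomized,*
$$
\max_{i\in\{0,1\}}\mathbb E_{Q_i}[R_i(\hat d)]\ge\zeta/2.
$$

The choice $S=\{1,\ldots,T-1\}$ is the theorem of [1], and $S=\{\tau,\ldots,T-1\}$ is its version for dates still available.

Evaluating the sum at an optimal date for $Q_0$ shows that $\zeta\le1$. The next result, proved in Appendix B, shows that this ceiling can be approached at every observation length.

**Proposition 4 (Large floors).** *For every $\tau\ge1$ and $0<\beta<1/30$, there are a horizon $T>\tau$ and finitely supported $Q_0,Q_1$, with equal moments through degree $2\tau-1$ and positive optimal welfare, such that $\zeta\ge1-30\beta$ for both choices of $S$ above.*

A budget of $1\%$ can therefore force an expected relative regret of at least $35\%$. The horizon depends on $\tau$ and $\beta$ and is long, so this does not replace the numerical values that [1] reports for $T\in\{12,20\}$.

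## 5 Conclusion

The limits on timing come from two counts. A prefix contains at most $2\tau-1$ draws per individual, which caps the information and gives the regret floor. Records with at most one warning contain every number of uneventful draws from $0$ to $2\tau-1$, which shows that the cap is attained.

## References

1. R. AlHamidi, R. Khanbayov, E. Serpedin, and H. Kurban. Waiting buys exactly two moments: Endogenous identification in prediction-driven allocation. arXiv:2610.23830, 2026.
2. A. Shirali, A. Procaccia, and R. Abebe. The hidden cost of waiting for accurate predictions. *ICLR*, 2025. arXiv:2503.00650.
3. G. R. Wood. Binomial mixtures: Geometric estimation of the mixing distribution. *Ann. Statist.* 27, 1999.
4. M. A. Girshick, F. Mosteller, and L. J. Savage. Unbiased estimates for certain binomial sampling problems with applications. *Ann. Math. Statist.* 17:13–23, 1946.
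5. M. H. DeGroot. Unbiased sequential estimation for binomial populations. *Ann. Math. Statist.* 30:80–101, 1959.
6. T. Lengyel. Note on the unbiased estimation of a function of the parameter of the geometric distribution. https://sites.oxy.edu/lengyel/papers/IJMS_MVUE.pdf.
7. L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1:38–53, 1973.
8. K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NIPS*, 2017. arXiv:1709.02707.
9. T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.

## Appendix A. Proofs of the main results

A history consists of at most $2\tau-1$ Bernoulli$(p)$ outcomes. If it has $i$ ones and $j$ zeros, its kernel is
$$
p^iq^j\in\Pi_{2\tau-1}.\tag{1}
$$

### A.1 Information accrual

**Proof of Lemma 1.** Cohort and exit-record kernels are sums of history kernels. By (1), it suffices to find $2\tau=\dim\Pi_{2\tau-1}$ linearly independent kernels in each of these two families.

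Both $\ell_{s,k}$ and $p\,\ell_{s,k}$ vanish at $p=1$ to order exactly $2s-1-k$. For $1\le s\le\tau$ and $k\in\{0,1\}$, these $2\tau$ orders are distinct. Polynomials with distinct orders at a point are independent, because the lowest-order term of a nontrivial combination cannot cancel.

So each family has the same span as $1,p,\ldots,p^{2\tau-1}$. Taking expectations gives the statement about moments. $\square$

### A.2 Identification asymmetry

**Proof of Proposition 2.** Both $pq^{\tau-1}$ and $q^{\tau-1}$ lie in $\Pi_{2\tau-1}$. Welfare $W^s$ is a function of the expectations of $\ell_{s,k}$ and $u^s\ell_{s,k}$. These have degree at most $T+s-1$, which is at most $2\tau-1$ when $s\le2\tau-T$. Lemma 1 gives both claims. $\square$

### A.3 Irreducible regret

**Proof of Theorem 3.** By (1), every history has the same probability under $Q_0$ and $Q_1$. The $N$ histories and the seed are independent, so $\hat d$ has the same law under both populations. Averaging $R_0(\hat d)+R_1(\hat d)\ge\zeta$ over this law gives
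$$
\mathbb E_{Q_0}[R_0(\hat d)]+\mathbb E_{Q_1}[R_1(\hat d)]\ge\zeta,
$$
and one of the two terms is at least $\zeta/2$. $\square$

## Appendix B. An explicit indistinguishable pair

In the first population below, almost everyone fails early in the horizon. In the second, a small at-risk group takes much longer to show warnings. All these risks are near zero, so a tiny correction makes the moments agree.

**Proof of Proposition 4.**

*Matching the moments.* Put $n=2\tau-1$, and let $L_0,\ldots,L_n$ be the Lagrange interpolation polynomials for the nodes $j/n$, $0\le j\le n$. For $0<b\le a<1$, define
$$
c_j=L_j(a)-(1-\beta)L_j(0)-\beta L_j(b).
$$
Interpolation gives
$$
f(a)-(1-\beta)f(0)-\beta f(b)=\sum_jc_jf(j/n)\qquad(f\in\Pi_n).\tag{2}
$$
Taking $f=1$ shows that the positive and negative parts of the $c_j$ have a common sum $c=\sum_jc_j^+=\sum_jc_j^-$. Hence
$$
Q_0=\frac{\delta_a+\sum_jc_j^-\delta_{j/n}}{1+c},
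\qquad
Q_1=\frac{(1-\beta)\delta_0+\beta\delta_b+\sum_jc_j^+\delta_{j/n}}{1+c}
$$
are probability distributions. By (2), their moments agree through degree $n$. In each, regard the sum over $j$ as a separate subpopulation, the *correction*, of mass at most $c$.

*Choosing the scales.* Since $c\to0$ as $a,b\to0$, fix $a$ so small that $(1-a)^{\tau-1}\ge1/2$ and $c\le\beta^2$ for every $b\le a$. Then take an integer $h\ge\tau$ so large that $b=1-2^{-1/h}$ satisfies
$$
b\le a,\qquad (1-a)^{\beta/b-1}\le\beta^2.
$$
Set $T=2h$. Then $(1-b)^h=1/2$, and both candidate sets contain $\tau$ and $h$.

*Late dates are bad for $Q_0$.* At date $\tau$ the active mass is at least $1/4$, so the whole budget is spent. At least $\beta-\beta^2\ge\beta/2$ of it goes to risk $a$, where the benefit is $1-(1-a)^{2h-\tau}\ge1/2$. Thus $W^\tau(Q_0)\ge\beta/4$.

For $t>\beta/b$, welfare is at most the active mass, which is at most $(1-a)^{t-1}+\beta^2\le2\beta^2$. Therefore
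$$
R_0(t)\ge1-8\beta\qquad(t>\beta/b).\tag{3}
$$

*Early dates are bad for $Q_1$.* At date $h$, the active members of the risk-$b$ group with at least one warning have mass
$$
\frac{\beta}{1+c}\,(1-b)^{h-1}\cdot\frac12\in[\beta/5,\ \beta/2].
$$
The total active mass with a warning is at most $\beta/2+\beta^2<\beta$, so all of it is treated. Since $u^h(b)=1/2$, it follows that $W^h(Q_1)\ge\beta/10$.

Now let $t\le\beta/b$. The risk-zero group yields no benefit. Benefits are at most one, so each remaining part contributes at most $\beta^2$:

- The correction has mass at most $\beta^2$.
- The risk-$b$ individuals with a warning have mass at most $\beta tb\le\beta^2$.
- The zero-warning cohort contains the entire risk-zero group, so the risk-$b$ group makes up at most a fraction $\beta$ of it. Treatment within the cohort is uniform and covers mass at most $\beta$, so at most $\beta^2$ reaches that group.

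Thus $W^t(Q_1)\le3\beta^2$, and
$$
R_1(t)\ge1-30\beta\qquad(t\le\beta/b).\tag{4}
$$

Every candidate date falls under (3) or (4), and regrets are nonnegative. Hence $\zeta\ge1-30\beta$. $\square$
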